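# Preconditioning and the Price of Black-Box Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that stabilizes an unknown linear system from a single trajectory must, in the worst case, let the state grow exponentially in the dimension. We determine exactly when this can be avoided for fully actuated systems with a known input matrix. The tool is sequence preconditioning, applied to the control signal. To every coordinate-free class of transition matrices we attach a capacity. If it is below one, a universal controller keeps the state bounded independently of the dimension, under adversarial noise and with any number of unstable modes. Otherwise no controller does, even a randomized one. For classes defined by a spectral set, this number is the logarithmic capacity of the set, and it also gives the exact exponential rate for deterministic controllers. In particular, for symmetric systems the exponential price begins at norm $2$.

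## 1 Introduction

In black-box control the learner must keep a system under control while finding out what the system is. The basic case is the fully actuated system

$$x_{t+1}=Ax_t+u_t+w_t,\qquad \|x_0\|\le 1,\quad \|w_t\|\le 1. \tag{1}$$

The learner sees $x_0,\dots,x_t$ and chooses $u_t$. The $d\times d$ matrix $A$ and the disturbances $w_t$ are unknown. Any known invertible input matrix reduces to this case.

If $A$ were known, the input $u_t=-Ax_t$ would keep the state in the unit ball. Chen and Hazan [3] proved that when $A$ is unknown, every controller can be forced to pay $2^{\Omega(d)}$, already in model (1) without noise. Hu, Wierman and Qu [4] asked whether properties of the instance can remove this price, and showed that having few unstable modes suffices. To our knowledge, no necessary and sufficient condition was known. This leaves the question:

> *Exactly which families of unknown systems can be controlled at a price that does not grow with the dimension?*

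We settle it for model (1), using an idea from sequence prediction. Marsden and Hazan [1] observed that convolving the output of a linear system with the coefficients of a monic polynomial $p$ produces the matrix $p(A)$. They used a Chebyshev polynomial as a dimension-free substitute for the characteristic polynomial, and so predicted marginally stable systems.

We feed the same kind of convolution back into an unstable system. We then prove that it is the only mechanism available: if no monic polynomial shrinks the state, then in high dimension no controller keeps it bounded.

### 1.1 Our results

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, and call orthogonal or unitary matrices *rotations*. Fix $R\ge2$. A *prior* is a nonempty set $\mathcal A$ of square matrices, of any sizes and of norm at most $R$, that is closed under conjugation by rotations. We write $\mathcal A_d$ for its $d\times d$ members.

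The *price* of $\mathcal A$ is the infimum of all $M$ for which some deterministic controller guarantees $\sup_t\|x_t\|\le M$ on every instance of (1) with $A\in\mathcal A$. For the *randomized price*, the guarantee need only hold with probability $1/2$ on each fixed instance. Controllers are measurable and may depend on $\mathcal A$ and $d$.

Define

$$\tau_n(A)=\sup_{\|x\|=1}\ \min_{p\text{ monic of degree }n}\|p(A)x\|,\qquad \tau_n(\mathcal A)=\sup_{A\in\mathcal A}\tau_n(A).$$

Applying one polynomial after another gives $\tau_{m+n}\le\tau_m\tau_n$. Hence the *capacity*

$$\operatorname{cap}(\mathcal A)=\lim_n\tau_n(\mathcal A)^{1/n}=\inf_n\tau_n(\mathcal A)^{1/n}$$

is well defined.

Our main result is that **the price of a prior is finite if and only if its capacity is less than one**, with or without randomization (Theorem 1). A single controller, which knows only $R$, works for all such priors.

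For normal matrices with spectrum in a compact set $K$, the capacity is the logarithmic capacity $\operatorname{cap}(K)$. This remains true if we allow bounded eigenvector conditioning and perturbations of bounded rank. When $K\subset\mathbb F$ and $\operatorname{cap}(K)>1$, the price in dimension $d$ is $\operatorname{cap}(K)^{d+o(d)}$ (Theorem 2). For symmetric matrices with spectrum in a finite union of intervals, randomization can at most halve this exponent (Theorem 3).

| Prior | Capacity | Dimension-free exactly when |
|---|---|---|
| Norm at most $\rho$ | $\rho$ | $\rho<1$ |
| Symmetric, norm at most $\rho$ | $\rho/2$ | $\rho<2$ |
| Positive semidefinite, norm at most $\rho$ | $\rho/4$ | $\rho<4$ |
| Symmetric, spectrum in $[-b,-a]\cup[a,b]$ | $\frac12\sqrt{b^2-a^2}$ | $b^2-a^2<4$ |

*Table 1: Examples. In the last three rows the price can be dimension-free although every mode is unstable.*

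### 1.2 Intuition for Preconditioned Control

Start from a state $z_0$ and play $u=0$ for $n$ steps, observing $z_1,\dots,z_n$. Take a monic polynomial $p(z)=\sum_{j\le n}c_jz^j$ and play the convolution $u=\sum_{j<n}c_jz_{j+1}$. Since $z_{j+1}=Az_j+w_j$ for $j<n$, the next state is

$$z_{n+1}=A\underbrace{\sum_{j=0}^nc_jz_j}_{p(A)z_0\ +\text{ noise}}+\underbrace{\sum_{j=0}^nc_jw_j}_{\text{noise}}. \tag{2}$$

Two effects compete. A higher degree can make $p(A)z_0$ smaller, but it lengthens the wait and amplifies the noise, both at exponential cost. The characteristic polynomial has degree $d$ and gives the familiar price $2^{O(d)}$.

If $A$ is symmetric with norm $\rho$, the monic Chebyshev polynomial of $[-\rho,\rho]$ satisfies $\|p(A)\|\le2(\rho/2)^n$. For $\rho<2$, a degree independent of $d$ therefore contracts the state. The controller need not know this polynomial, since it can minimize $\|\sum_j c_jz_j\|$ from its observations.

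For the converse, the controller only learns how $A$ acts on directions it has visited. Unless it guesses unseen directions, it can change the lower coefficients of the polynomial applied to $x_0$, but not the leading one.

### 1.3 Related work

1. **General black-box control.** Chen and Hazan [3] give exponential upper and lower bounds. Ghai, Chen, Hazan and Megretski [6] study robustness for fully actuated systems, again with exponential gain. Tsiamis et al. [7] show hardness caused by underactuation.
2. **Few unstable modes.** Hu, Wierman and Qu [4] stabilize systems with $k$ unstable modes in $O(k\log d)$ steps under regularity conditions. Zhang, Nakahira and Qu [5] allow stochastic noise. These works handle unknown input matrices, which we do not.
3. **Robust control.** If a suitable polynomial is known in advance, periodic linear feedback suffices. We regard this as folklore, in the spirit of [8].
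4. **Sequence preconditioning.** The convolution identity and the trade-off behind (2) come from [1]; see also [2]. Both papers concern prediction of marginally stable systems.
5. **Capacity.** The numbers $\tau_n$ arise in the Arnoldi iteration [10]. Our definition adapts Halmos's capacity of an operator [9], whose invariance under finite-rank perturbations is classical [11]. Olshevsky [12] related capacity to the control energy of known systems.
6. **Oracle lower bounds.** We adapt Nemirovsky's resisting oracle [13], the random rotations of Woodworth and Srebro [14], and the step-by-step exposure of a symmetric matrix used by Braverman et al. [15].

## 2 Main Results

Both of our algorithms use the following step. Given states $z_0,\dots,z_n$ observed under zero input, solve the convex program

$$\varepsilon_n=\min\Big\{\Big\|\sum_{j=0}^nc_jz_j\Big\| \;:\; c_n=1,\ \sum_{j=0}^n|c_j|R^j\le(2R)^n\Big\}. \tag{3}$$

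To *precondition* means to play $u=\sum_{j<n}c_jz_{j+1}$ for a minimizer $c$. A *block of degree $n$* consists of $n$ zero inputs followed by this step.

### 2.1 Preconditioning Applied to Stabilization

**Algorithm 1: Preconditioned Control**

1. Let $z_0$ be the current state.
2. For $n=1,2,\dots$, play $u=0$, observe $z_n$ and compute $\varepsilon_n$. Stop as soon as $\varepsilon_n\le\|z_0\|/(2R)+(2R)^n$.
3. Precondition, and return to line 1.

**Theorem 1.** *For every prior $\mathcal A$ the following are equivalent.*

1. *$\operatorname{cap}(\mathcal A)<1$.*
2. *Algorithm 1 keeps $\sup_t\|x_t\|$ below a single constant, for all $A\in\mathcal A$ and all admissible initial states and disturbances.*
3. *The randomized price of $\mathcal A$ is finite.*

The proof is in Appendix A, and it gives a bound for each instance. Let $\nu(A)$ be the least $n\ge1$ with $\tau_n(A)\le1/(2R)$. Then Algorithm 1 guarantees

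$$\sup_t\|x_t\|\le(2R)^{2\nu(A)+2}. \tag{4}$$

The Cayley–Hamilton theorem gives $\nu(A)\le d$, so $\nu(A)$ acts as an effective dimension.

### 2.2 Preconditioning Applied to System Identification

Above the threshold, preconditioning can only slow the growth of the state while the controller learns $A$. Set

$$n=\lceil d^{1/2}\rceil,\quad k=\lceil d^{3/4}\rceil,\quad N=R^2+2d+1,\quad L=(2R)^{n+1},\quad \Theta=(16NL)^{2d/k}.$$

Algorithm 2 keeps a level $r$ and a set $S$ of stored times, together with the ridge estimate

$$V=I+\sum_{s\in S}x_sx_s^*,\qquad \hat A=\sum_{s\in S}(x_{s+1}-u_s)x_s^*\,V^{-1}.$$

**Algorithm 2: Preconditioned Identification**

Start with $S=\emptyset$, $r=\Theta$ and a new block of degree $n$. At time $t$, apply the first rule whose condition holds.

1. If $\lambda_{\min}(V)\ge4N$, use the feedback $u=-\hat Ax$ from now on.
2. If $N(1+x_t^*V^{-1}x_t)\le r^2/16$, play $u_t=-\hat Ax_t+\frac34rv$, where $v$ is a unit eigenvector for $\lambda_{\min}(V)$. Start a new block at time $t+1$.
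3. Otherwise, play the next step of the current block and add $t$ to $S$. If this completes the block, set $r\leftarrow\max\{r,\|x_{t+1}\|\}$ and start a new block.

Let $K$ be a nonempty compact subset of the disc of radius $R$, symmetric about the real axis if $\mathbb F=\mathbb R$. Fix $\kappa\ge1$ and an integer $m\ge0$. The *spectral prior* $\mathcal A(K,\kappa,m)$ consists of all matrices over $\mathbb F$ of norm at most $R$ that can be written as

$$PDP^{-1}+E,\qquad D\text{ diagonal with entries in }K,\quad \|P\|\|P^{-1}\|\le\kappa,\quad \operatorname{rank}E\le m.$$

**Theorem 2.** *For every prior $\mathcal A$ and every $A\in\mathcal A_d$, Algorithm 2 finds $\hat A$ with $\|\hat A-A\|\le1/2$ within $4d$ steps. It guarantees $\limsup_t\|x_t\|\le2$ and, uniformly over $\mathcal A_d$,*

$$\sup_t\|x_t\|\le\max\{1,\operatorname{cap}(\mathcal A)\}^d\,e^{o(d)}.$$

*For $\mathcal A=\mathcal A(K,\kappa,m)$ with $K\subset\mathbb F$ this is optimal:*

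$$\lim_{d\to\infty}\operatorname{price}(\mathcal A_d)^{1/d}=\max\{1,\operatorname{cap}(K)\}.$$

**Theorem 3.** *Let $K\subset[-R,R]$ be a finite union of closed intervals of positive length. For $d\ge2$, the real symmetric $d\times d$ matrices with spectrum in $K$ have randomized price at least $c\,d^{-4}\operatorname{cap}(K)^{d/2}$, where $c>0$ depends only on $K$ and $R$. This holds even without disturbances.*

The exponential lower bound of [3] thus holds for symmetric matrices of any norm bound above $2$, and fails for any bound below $2$. The proofs of Theorems 2 and 3 are in Appendices B and C.

## 3 Proof Overview

**Stabilization: Proof of Theorem 1.** By (2), each block of Algorithm 1 halves the state, up to a fixed additive term. For the converse we rotate a hard matrix at random. Half of the disturbance hides the rotation from the controller. The other half pushes the state along the Arnoldi vectors, which is what handles the critical case $\operatorname{cap}(\mathcal A)=1$.

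**Identification: Proof of Theorem 2.** Each stored state multiplies $\det V$ by roughly $r^2$, and $V$ has only $d$ eigenvalues. Hence only $d+o(d)$ states are ever stored. Preconditioning limits the growth of $r$ to a factor of about $\max\{1,\operatorname{cap}(\mathcal A)\}$ per stored state. For the lower bound, the adversary aligns each new Arnoldi vector with the direction the controller has just explored.

**Randomization: Proof of Theorem 3.** We compare two volumes. Up to a common normalization and lower-order factors, the symmetric matrices with spectrum in $K$ occupy volume $\operatorname{cap}(K)^{d^2/2}$. Those that a fixed controller keeps below $M$ occupy volume at most $M^d$.

### 3.1 Using the Chebyshev Polynomials of the Spectrum

Let $t_n(K)$ be the least possible value of $\max_K|p|$ over monic polynomials of degree $n$. The Fekete–Szegő theorem [16, §5.5] states that

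$$\operatorname{cap}(K)=\lim_nt_n(K)^{1/n}=\inf_nt_n(K)^{1/n}.$$

The next lemma, proved in Appendix D, connects the two capacities.

**Lemma 4.** *The prior $\mathcal A(K,\kappa,m)$ has capacity $\operatorname{cap}(K)$. If $K\subset\mathbb F$, then for each $d\ge2$ it contains a $d\times d$ matrix $D$ with $\tau_{d-1}(D)\ge\operatorname{cap}(K)^{d-1}/d$.*

Table 1 follows from the standard capacities of a disc, an interval and a symmetric pair of intervals. The first row also uses the trivial bound $\tau_n(A)\le\|A\|^n$.

## 4 Discussion

For a fully actuated system, the number of unstable modes does not decide whether control scales to high dimension. What decides it is whether the system obeys an approximate Cayley–Hamilton identity of bounded degree.

The results have two limits. First, the threshold is exact for randomized controllers, but Theorems 2 and 3 determine their exponent only up to a factor of two. Second, we do not characterize systems whose input matrix is unknown or not invertible.

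Capacity alone cannot do so. Consider $x_{t+1}=2x_t+Bu_t$ with $B$ an unknown rotation, where the capacity is zero. Against a deterministic controller, an adversary can let $B$ send the first $d-1$ inputs into $x_0^\perp$, and the state reaches norm $2^{d-1}$.

## A Proof of Theorem 1

### A.1 The upper bound

**Lemma 5 (One block).** *In a block of degree $n$,*

$$\|z_j\|\le R^j(\|z_0\|+1)\ \ (j\le n),\qquad \varepsilon_n\le\tau_n(A)\|z_0\|+(2R)^n,\qquad \|z_{n+1}\|\le R\varepsilon_n+(2R)^n.$$

*Proof.* Since $R\ge2$, we have $\|z_j-A^jz_0\|\le\sum_{i<j}R^i\le R^j$ for $j\le n$. This gives the first bound. The third follows from (2) and $\sum_j|c_j|\le(2R)^n$.

For the second bound, it suffices to show that some monic minimizer of $\|p(A)z_0\|$ is feasible in (3). Let $H$ be the compression of $A$ to $\mathcal K=\operatorname{span}\{z_0,Az_0,\dots,A^{n-1}z_0\}$, and let $\chi$ be the characteristic polynomial of $H$.

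If $\dim\mathcal K=n$, the projection of $\chi(A)z_0$ onto $\mathcal K$ is $\chi(H)z_0=0$, so $\chi$ is a minimizer. If $\dim\mathcal K<n$, then $\mathcal K$ is invariant and $z^{n-\dim\mathcal K}\chi(z)$ annihilates $z_0$. In both cases every root has modulus at most $R$. Therefore $|c_j|\le\binom njR^{n-j}$, and the minimizer is feasible. ∎

**Proof of (4).** Write $\nu=\nu(A)$ and $\Lambda=(2R)^{\nu+1}$. By Lemma 5, line 2 of Algorithm 1 stops at some $n\le\nu$, and then $\|z_{n+1}\|\le\|z_0\|/2+\Lambda$. By induction, every block starts at norm at most $2\Lambda$. Every state therefore has norm at most $R^\nu(2\Lambda+1)\le\Lambda^2$. ∎

### A.2 The lower bound

Inner products are linear in the second argument. For a matrix $A_0$ and a unit vector $x$, let $\pi_s$ be the minimum of $\|p(A_0)x\|$ over monic $p$ of degree $s$.

If $\pi_n>0$, Gram–Schmidt applied to $x,A_0x,\dots,A_0^nx$ yields the orthonormal *Arnoldi vectors* $e_0,\dots,e_n$. They satisfy $e_s=p_s(A_0)x/\pi_s$, where $p_s$ is monic of degree $s$. Consequently

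$$\langle e_n,A_0^je_s\rangle=0\quad(j<n-s),\qquad \langle e_n,A_0^{n-s}e_s\rangle=\pi_n/\pi_s. \tag{5}$$

**Lemma 6.** *For all $n,R,M$ there is $d_0$ with the following property. Let $A_0$ have dimension $d\ge d_0$ and norm at most $R$. Suppose a randomized controller achieves $\sup_t\|x_t\|\le M$ with probability at least $1/2$ on every instance whose matrix is a rotated copy of $A_0$. Then for every unit $x$ with $\pi_n>0$,*

$$\pi_n+\frac12\sum_{s=1}^n\frac{\pi_n}{\pi_s}\le M+1.$$

*Proof.* **1. The instance.** Fix a unit vector $x_0$, and draw $U$ uniformly among rotations with $Ue_0=x_0$. Independently draw $g_0,\dots,g_{n-1}$ uniformly from the unit ball. Set

$$A=UA_0U^*,\qquad w_s=\tfrac12(Ue_{s+1}+g_s)\ \ (s<n),\qquad y_j=U(A_0^*)^je_n,$$

and let later disturbances vanish. The instance is drawn in advance, so the event $\mathcal E=\{\max_{t\le n}\|x_t\|\le M\}$ has probability at least $1/2$. On $\mathcal E$ we have $\|u_s\|\le(R+1)M+1$ for $s<n$.

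Write $Z\approx0$ if $Z1_{\mathcal E}\to0$ in probability as $d\to\infty$, uniformly in $A_0$, $x$ and the controller. For instance, $\langle y_j,g_s\rangle\approx0$ for $j\le n$, by independence.

**2. Symmetry.** Let

$$W_s=\operatorname{span}\{x_0,\dots,x_s,u_0,\dots,u_{s-1}\},\qquad W_s'=W_s+\operatorname{span}\{u_s\}.$$

Condition on $x_0,\dots,x_s$ and the controller's random seed. The likelihood of $U$ is proportional to

$$\prod_{i<s}1\big[\|2(x_{i+1}-u_i-UA_0U^*x_i)-Ue_{i+1}\|\le1\big].$$

It is unchanged if we replace $U$ by $QU$, for any rotation $Q$ that fixes $W_s$ pointwise. So is the initial law of $U$. The conditional law of $y_j$ is therefore invariant under all such $Q$. For any unit $v\perp W_s$ determined by the conditioning, this gives

$$\mathbb E|\langle y_j,v\rangle|^2\le R^{2j}/(d-2s-1). \tag{6}$$

**3. Induction.** Write $P_W$ for the orthogonal projection onto $W$. We claim that

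$$P_{W_s'}y_j\approx0\qquad\text{whenever } j+s\le n-1. \tag{7}$$

By (6), it suffices at each $s$ to prove this with $W_s$ in place of $W_s'$. For $s=0$ that follows from (5).

Assume (7) at $s$, and let $j+s\le n-2$. The space $W_{s+1}$ is spanned by $W_s'$ and $b=Ax_s+w_s$. We have

$$\langle y_j,b\rangle=\langle y_{j+1},x_s\rangle+\tfrac12\langle e_n,A_0^je_{s+1}\rangle+\tfrac12\langle y_j,g_s\rangle\approx0,$$

by (7), (5) and independence, respectively.

The space spanned by $W_s'$ and $b-g_s/2$ has dimension at most $2n+1$ and is independent of $g_s$. Hence $\operatorname{dist}(b,W_s')\ge1/4$ with probability tending to one. In that case, the unit vector $v$ along $b-P_{W_s'}b$ satisfies

$$|\langle y_j,v\rangle|\le4\big(|\langle y_j,b\rangle|+\|P_{W_s'}y_j\|\,\|b\|\big).$$

Since $\|b\|\le RM+1$ on $\mathcal E$, the right side is $\approx0$. Thus $P_{W_{s+1}}y_j\approx0$, which completes the induction.

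**4. Conclusion.** Unrolling (1) gives

$$\langle y_0,x_n\rangle=\langle y_n,x_0\rangle+\sum_{s<n}\langle y_{n-1-s},u_s+w_s\rangle.$$

The terms with $u_s$ are $\approx0$ by (7). Evaluating the others by (5), we obtain

$$\langle y_0,x_n\rangle-\pi_n-\frac12\sum_{s=1}^n\frac{\pi_n}{\pi_s}\approx0.$$

On $\mathcal E$ we have $|\langle y_0,x_n\rangle|\le M$, and $\mathcal E$ has probability at least $1/2$. The lemma follows. ∎

**Proof of Theorem 1.** If $\operatorname{cap}(\mathcal A)<1$, then $\tau_n(\mathcal A)\to0$, so $\nu$ is bounded on $\mathcal A$. By (4), statement 1 implies statement 2. Statement 2 clearly implies statement 3.

Now suppose that $\operatorname{cap}(\mathcal A)\ge1$ and that a randomized controller achieves a finite bound $M$. Fix $n$. For each $\ell$ we have $\tau_{n\ell}(\mathcal A)\ge1$, so some $A_0\in\mathcal A$ has $\tau_{n\ell}(A_0)\ge1/2$. By Cayley–Hamilton, its dimension exceeds $n\ell$. By submultiplicativity, $\tau_n(A_0)\ge1/2$, so we may choose $x$ with $\pi_n\ge1/4$.

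For large $\ell$, Lemma 6 applies at every degree $1\le s\le n$ and gives $\pi_s\le M+1$. At degree $n$ it then gives $n\le8(M+1)^2$. Since $n$ was arbitrary, this is a contradiction. ∎

## B Proof of Theorem 2

We first prove a bound for a single matrix, and then specialize it.

**Theorem 7 (General form of the upper bound).** *Let $\|A\|\le R$. Algorithm 2 reaches rule 1 within $4d$ steps, and at that point $\|\hat A-A\|\le1/2$. Moreover,*

$$\sup_t\|x_t\|\le L\,\Theta\,\big(1+R\tau_n(A)\big)^{(d+k)/n}.$$

*Proof.* **1. Prediction error.** Write $\ell(x)=x^*V^{-1}x$. The definitions give

$$(\hat A-A)x=\sum_{s\in S}w_s\,x_s^*V^{-1}x-AV^{-1}x,\qquad \ell(x)=\|V^{-1}x\|^2+\sum_{s\in S}|x_s^*V^{-1}x|^2.$$

As long as $|S|\le2d$, Cauchy–Schwarz yields

$$\|(\hat A-A)x\|^2\le N\ell(x),\qquad \|(A-\hat A)x+w_t\|^2\le N(1+\ell(x)). \tag{8}$$

Rule 2 therefore produces a state within $r/4$ of $\frac34rv$, which has norm at most $r$. So every block starts at norm at most $r$. By Lemma 5, every state stored at level $r$ has norm at most $Lr$.

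**2. Fewer than $d+k$ times are stored.** Suppose that $|S|$ reaches $T=d+k\le2d$. Let $\Theta\le r_1\le\dots\le r_T$ be the levels at which the states were stored. Storing $x$ multiplies $\det V$ by $1+\ell(x)$, and this happens only when the test in rule 2 fails. Hence

$$\det V>\prod_{i=1}^T\frac{r_i^2}{16N}.$$

Removing the last $j-1$ stored states changes $V$ by a matrix of rank at most $j-1$. So the $j$-th largest eigenvalue of $V$ is at most $1+TL^2r_{T-j+1}^2\le NL^2r_{T-j+1}^2$. Hence

$$\det V\le(NL^2)^d\prod_{i=k+1}^Tr_i^2.$$

Together these give $\Theta^{2k}<(16N)^{2d}(NL^2)^d\le(16NL)^{4d}$, contradicting the choice of $\Theta$.

**3. Termination.** After rule 2, $V$ and $r$ are unchanged and $|\langle v,x_{t+1}\rangle|\ge r/2$. Since $\lambda_{\min}(V)<4N$, we get $N\ell(x_{t+1})>r^2/16$. Thus every use of rule 2 is followed by rule 3, and rule 1 is reached within $2(d+k)\le4d$ steps. At that point (8) gives $\|\hat A-A\|\le1/2$. From then on,

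$$\|x_{t+1}\|\le\|x_t\|/2+1. \tag{9}$$

**4. Growth.** By Lemma 5 and $r\ge\Theta\ge L$, a completed block ends at norm at most

$$R\tau_n(A)r+L\le(1+R\tau_n(A))\,r.$$

Each completed block stores $n+1$ times, so there are fewer than $(d+k)/n$ of them. The final level is therefore at most $\Theta(1+R\tau_n(A))^{(d+k)/n}$. Until rule 1 applies, all states have norm at most $Lr$, and (9) preserves this bound afterwards. ∎

**Lemma 8.** *For every prior, $\operatorname{price}(\mathcal A_d)\ge\tau_j(\mathcal A_d)$ for all $j$.*

*Proof.* Fix a deterministic controller, a matrix $A_0\in\mathcal A_d$, and a unit vector $x$ with $\pi_j>0$. Take $w=0$. We choose orthonormal vectors $f_0,\dots,f_j$ in turn, starting from $x_0=f_0$, and maintain two properties.

- The states $x_0,\dots,x_t$ are the same for all $A=UA_0U^*$ with $Ue_i=f_i$ for $i\le t$.
- $x_t\in\operatorname{span}\{f_0,\dots,f_t\}$, and $\langle f_t,x_t\rangle$ is real and at least $\pi_t$.

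The first property determines $u_t$. Let $u_t^\perp$ be its component orthogonal to $f_0,\dots,f_t$. Choose $f_{t+1}$ in the direction of $u_t^\perp$, or as any orthogonal unit vector if $u_t^\perp=0$.

The matrix $A_0$ maps $\operatorname{span}\{e_0,\dots,e_t\}$ into $\operatorname{span}\{e_0,\dots,e_{t+1}\}$. So $x_{t+1}$ is now determined and lies in $\operatorname{span}\{f_0,\dots,f_{t+1}\}$. By (5),

$$\langle f_{t+1},x_{t+1}\rangle=\frac{\pi_{t+1}}{\pi_t}\langle f_t,x_t\rangle+\|u_t^\perp\|\ge\pi_{t+1}.$$

Thus $\|x_j\|\ge\pi_j$ for some member of $\mathcal A_d$. Take the supremum over $A_0$ and $x$. ∎

**Proof of Theorem 2.** As $d\to\infty$, we have $\log(L\Theta)=O(d^{3/4}\log R)$, $k=o(d)$, and

$$(1+R\tau_n(\mathcal A))^{1/n}\to\max\{1,\operatorname{cap}(\mathcal A)\}.$$

Theorem 7 and (9) now give the guarantees for Algorithm 2. For a spectral prior, Lemma 4 identifies the capacity as $\operatorname{cap}(K)$. Lemmas 4 and 8 bound the price below by $\operatorname{cap}(K)^{d-1}/d$, and the initial state bounds it below by $1$. ∎

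## C Proof of Theorem 3

Give the real symmetric matrices Lebesgue measure in their entries on and above the diagonal. Orthogonal conjugation preserves this measure. Let $\mathcal S$ be the set of matrices with spectrum in $K$, and let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$.

**1. The volume of the prior.** Weyl's integration formula [17, Theorem 3.2.17] reads

$$\operatorname{vol}(\mathcal S)=2^{-d}\prod_{j=1}^d\omega_j\int_{K^d}|\Delta(\lambda)|\,d\lambda,\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i).$$

Choosing the points one at a time shows that

$$\max_{K^d}|\Delta|\ge\prod_{j=1}^{d-1}t_j(K)\ge\operatorname{cap}(K)^{d(d-1)/2}.$$

Let $\delta$ be the length of the shortest interval of $K$. For a polynomial $q$ of degree less than $d$, Markov's inequality gives $\max_K|q'|\le(2d^2/\delta)\max_K|q|$. Hence $\int_K|q|\ge\frac{\delta}{8d^2}\max_K|q|$. Applying this in each variable gives

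$$\operatorname{vol}(\mathcal S)\ge\Big(\frac{\delta}{16d^2}\Big)^d\operatorname{cap}(K)^{d(d-1)/2}\prod_{j=1}^d\omega_j. \tag{10}$$

**2. Coordinates adapted to the controller.** Fix a unit $x_0$ and take $w=0$. Suppose a randomized controller achieves the bound $M\ge1$. By averaging, we can fix its seed so that it succeeds on a set $\mathcal G\subset\mathcal S$ with $\operatorname{vol}(\mathcal G)\ge\operatorname{vol}(\mathcal S)/2$.

Apply Gram–Schmidt to $x_0,\dots,x_{d-1}$ to obtain $v_0,\dots,v_{d-1}$. When a state adds no new direction, choose the next vector by a fixed measurable rule. Let $P_t$ project onto $\{v_0,\dots,v_t\}^\perp$, and put

$$h_t=\langle v_t,x_t\rangle\ge0,\qquad a_t=\langle v_t,Av_t\rangle,\qquad \xi_t=P_tAv_t.$$

We identify the range of $P_t$ with $\mathbb R^{d-1-t}$ through an orthonormal basis that depends measurably on $v_0,\dots,v_t$.

Since $A$ is symmetric, the coordinates $(a_s,\xi_s)_{s<t}$ determine $Av_s$ for all $s<t$. They therefore determine $x_t$, $u_t$ and $v_t$. When $h_t>0$, it follows that

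$$h_{t+1}=\|P_tx_{t+1}\|=h_t\|\xi_t-\gamma_t\|$$

for a vector $\gamma_t$ determined by those earlier coordinates.

Set $\eta_t=\xi_t-\gamma_t$ if $h_t>0$ and $\|\gamma_t\|\le2R$, and set $\eta_t=\xi_t$ otherwise. On $\mathcal S$ we have $\|\xi_t\|\le R$, so in every case $\|\eta_t\|\le3R$ and $h_{t+1}\ge h_t\|\eta_t\|$. Since $h_0=1$, every matrix in $\mathcal G$ satisfies

$$\prod_{t=0}^{d-2}\|\eta_t\|^{d-1-t}\le\prod_{t=1}^{d-1}h_t\le M^{d-1}. \tag{11}$$

The map $A\mapsto(a_t,\eta_t)_t$ preserves Lebesgue measure. Indeed, step $t$ conjugates the remaining symmetric block by an orthogonal matrix, reads off its first column, and translates part of that column. The conjugation and the translation depend only on earlier coordinates, so Fubini's theorem applies.

**3. The volume of the successes.** Let $\theta=1-1/d$. The indicator of (11) is at most $M^{d-1}\prod_t\|\eta_t\|^{-(d-1-t)\theta}$. For $1\le j<d$,

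$$\int_{\eta\in\mathbb R^j,\ \|\eta\|\le3R}\|\eta\|^{-j\theta}\,d\eta=d\,\omega_j(3R)^{j/d}\le3Rd\,\omega_j.$$

Since also $|a_t|\le R$, we obtain

$$\operatorname{vol}(\mathcal G)\le(6R^2d)^d\,M^{d-1}\prod_{j=1}^{d-1}\omega_j.$$

Compare this with (10), using $\omega_d\ge d^{-d/2}$. For a constant $C=C(K,R)$,

$$M^{d-1}\ge(Cd^{7/2})^{-d}\operatorname{cap}(K)^{d(d-1)/2}.$$

Taking $(d-1)$-th roots and using $d^{1/(d-1)}\le2$ proves the theorem. ∎

## D The Capacity of Spectral Priors

**Proof of Lemma 4.** *Upper bound.* Let $B$ be a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We first show that

$$\tau_\ell(B)\le\sigma_1\cdots\sigma_\ell. \tag{12}$$

Let $x$ be a unit vector. If $x,\dots,B^{\ell-1}x$ are linearly dependent, some monic polynomial of degree $\ell$ annihilates $x$. Otherwise

$$\min_p\|p(B)x\|=\frac{\|x\wedge Bx\wedge\dots\wedge B^\ell x\|}{\|x\wedge\dots\wedge B^{\ell-1}x\|}\le\frac{\|Bx\wedge\dots\wedge B^\ell x\|}{\|x\wedge\dots\wedge B^{\ell-1}x\|}\le\sigma_1\cdots\sigma_\ell.$$

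Now let $q$ be monic of degree $j$ with $\max_K|q|=t_j(K)$. If $\mathbb F=\mathbb R$, the symmetry of $K$ lets us take $q$ real. For $A=PDP^{-1}+E$ in the prior, the range of $q(A)-Pq(D)P^{-1}$ lies in $\sum_{i<j}A^i\operatorname{range}(E)$, which has dimension at most $jm$.

So at most $jm$ singular values of $q(A)$ exceed $\kappa t_j(K)$. All of them are bounded by a constant $C$ depending only on $q$ and $R$. For $\ell>jm$, (12) gives

$$\tau_{j\ell}(A)\le\tau_\ell(q(A))\le C^{jm}\,(\kappa t_j(K))^{\ell-jm}.$$

Letting $\ell\to\infty$ bounds the capacity of the prior by $(\kappa t_j(K))^{1/j}$. Letting $j\to\infty$ bounds it by $\operatorname{cap}(K)$.

*Lower bound.* We may assume $\operatorname{cap}(K)>0$, so that $K$ is infinite. Choose $\lambda_1,\dots,\lambda_d\in K$ maximizing $\prod_{i<j}|\lambda_i-\lambda_j|$. Maximality in each variable gives $\prod_{j\ne i}|\lambda_i-\lambda_j|\ge t_{d-1}(K)$.

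For any monic $p$ of degree $d-1$, Lagrange interpolation gives

$$1=\sum_{i=1}^d\frac{p(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)},\qquad\text{and so}\qquad \sum_{i=1}^d|p(\lambda_i)|\ge t_{d-1}(K).$$

Take $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $x=d^{-1/2}(1,\dots,1)$. By Cauchy–Schwarz,

$$\|p(D)x\|\ge t_{d-1}(K)/d\ge\operatorname{cap}(K)^{d-1}/d.$$

If $K\subset\mathbb F$, then $D$ belongs to the prior. Otherwise $\mathbb F=\mathbb R$, and we regard $D$ as a real normal matrix of size $2d$. Its spectrum lies in $K$, and the same inequality holds. In both cases, letting $d\to\infty$ shows that the capacity of the prior is at least $\operatorname{cap}(K)$. ∎
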